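# Optimal Importance-Weighted Error Bounds for Continuous Weak Features under Exchangeable Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing bounds for continuous weak features learning depend on the unweighted sum of the mean squared errors (MSEs) of the imputed features. We determine how far this dependence can be improved by weighting each MSE by the importance of its feature. We consider Lipschitz losses and label prediction models that are Lipschitz after a linear layer. Entries are missing completely at random, the mask is exchangeable, and the number $N$ of missing entries has a nondecreasing hazard rate $h$. Up to universal constants, the optimal bound is $\sqrt{\mathbb E[Nh_N]}$ times the square root of the weighted MSE. It is attained by conditional-mean imputation, and by any imputer after a label-free correction. The matching lower bound holds for every predictor, already for a noiseless linear label. If each of $d$ features is missing independently with probability $1/2$, the optimal factor has order $d^{1/4}$, whereas the Cauchy–Schwarz inequality gives $d^{1/2}$. For this mask and features of bounded variance, we also determine the order of the worst-case squared risk at every level of imputation accuracy.

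## 1. Introduction

In weak features learning (WFL), a model $g$ estimates low-quality inputs, called weak features (WFs), and a model $f$ predicts a label from the estimates. Sugiyama and Uchida (2025) analyze this pipeline for continuous WFs. Their Appendix B covers impute-then-regress (ItR), in which every feature may be missing. Their bounds measure the quality of $g$ by the sum of its per-feature MSEs. The first limitation they list is that this sum ignores how much each feature matters for the label.

The obstacle to a weighted bound is correlation among the imputation errors. Suppose that the label is $d^{-1/2}\sum_jX_j$ and that every feature is imputed with MSE $\varepsilon$. Uncorrelated errors give a prediction error of order $\sqrt\varepsilon$, while perfectly correlated errors give $\sqrt{d\varepsilon}$. A random mask should weaken correlation, since an error shared by many missing entries ought to show in the observed ones as well. This raises two questions: (1) How much does a random mask reduce the worst case when the features are arbitrarily dependent? (2) Which property of the mask determines the reduction?

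We answer both for masks that are missing completely at random (MCAR), exchangeable, and have a missing count $N$ with nondecreasing hazard rate $h$. Put $\Gamma=\mathbb E[Nh_N]$. Our contributions are as follows.

1. For Lipschitz losses and models that are Lipschitz after a linear layer, we prove an importance-weighted bound with factor $4\sqrt\Gamma$ (Section 4.2). It holds for conditional-mean imputation, and for any imputer after a correction that uses no labels and no further training.

2. For every mask in this class, we construct a distribution on which no predictor achieves a factor below $\sqrt\Gamma/70$ (Section 4.3). The label is linear and noiseless. The features are finite-precision decimals, as in the consistency theorems of Sugiyama and Uchida (2025).

3. For the squared loss, features of variance at most one, and independent missingness with probability $1/2$, we determine the worst-case risk up to constants (Section 4.4). An average MSE of $d^{-1/2}$ can leave a risk of constant order.

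4. We evaluate $\Gamma$ (Section 5). The optimal factor has order $d^{1/2}$ when exactly half of the entries are missing, $d^{1/4}$ when each is missing independently with probability $1/2$, and $\sqrt{\log d}$ when each record has its own uniformly random missing rate. All three masks hide half of the entries on average.

## 2. Related work

### 2.1. Review of Continuous WFL

Let $R_l(f)$ be the risk of $f$ on complete inputs under a loss $l$, and let $R_{l,g}(f)$ be its risk on inputs imputed by $g$. Write $\varepsilon_j(g)$ for the MSE of feature $j$, counted as zero when that feature is observed. Theorem B.1, Lemma B.4 and Theorem B.5 of Sugiyama and Uchida (2025) control these risks through $\sum_j\varepsilon_j(g)$. They allow any measurable $f$, at the price of a Gaussian perturbation of $g$ and an additive entropy term. For a Lipschitz $f$ and an unperturbed $g$, the corresponding estimate is

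$$
|R_{l,g}(f)-R_l(f)|\le \mathrm{Lip}(l)\,\mathrm{Lip}(f)\Big(\sum_j\varepsilon_j(g)\Big)^{1/2}. \tag{2.1}
$$

We work in this Lipschitz setting.

### 2.2. Imputation Accuracy and Prediction

Le Morvan et al. (2021) relate the excess risk of conditional-mean imputation to the conditional covariance of the missing entries. Le Morvan and Varoquaux (2025) observe empirically that better imputation often yields only small gains in prediction.

The closest earlier bound is that of Ayme et al. (2023). For a linear model $a^\top X$ under independent masks, they control the bias of zero imputation by a ridge penalty proportional to $\sum_ja_j^2\,\mathbb EX_j^2$. This bound is free of the dimension, but it does not improve with imputation accuracy. Together with (2.1), it gives a squared risk of order $\min\{1,\varepsilon d\}$ in the example of Section 1, for unit variances and missing probability $1/2$. Theorem 4.7 replaces this by the exact order.

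Pinning lemmas (Montanari, 2008; Raghavendra and Tan, 2012) show that revealing a random number of coordinates weakens conditional correlations. Their bounds involve the entropy of the variables. Ours involve the imputation errors under the given mask. To our knowledge, the optimal bound of this kind was not known.

### 2.3. Sources of the Techniques

Our correction applies the difference estimator of survey sampling (Cassel et al., 1976; see also Robins et al., 1994) to the coordinates of a single record. Genans and Scornet (2026) also hide additional entries on purpose, in their case to debias stochastic gradients.

Our lower bound is inspired by trace estimation from matrix-vector products. It uses the standard device of conditioning a Gaussian matrix on such products (Braverman et al., 2020; Meyer et al., 2021). The moment inequality (A.2) is classical in reliability theory (Barlow and Proschan, 1975), and we include its proof.

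## 3. Formulation

### 3.1. Masks and Importance-Weighted Errors

Let $X=(X_1,\dots,X_d)$ be square-integrable real WFs with an arbitrary joint law. Let $X^{\mathrm o}$ be ordinary features, which are always observed and may be absent, and let $Y$ be the label. The set $A\subseteq[d]$ of missing entries is independent of $(X,X^{\mathrm o},Y)$. Write

$$
S=[d]\setminus A,\qquad N=|A|,\qquad \bar X=(A,X_S,X^{\mathrm o}).
$$

An *imputer* is a map $g$ from records $\bar X$ to $\mathbb R^d$ with $g_j=X_j$ for $j\in S$. Its errors are $\varepsilon_j(g)=\mathbb E(X_j-g_j)^2$. The conditional mean $g^\star=\mathbb E[X\mid\bar X]$ minimizes all of them at once.

**Assumption 3.1.** Given $N$, the set $A$ is uniform among the subsets of size $N$, and $\mathbb P(N\ge1)>0$. With $\pi_k=\mathbb P(N=k)$ and $\bar\pi_k=\mathbb P(N\ge k)$, the hazard rate $h_k=\pi_k/\bar\pi_k$ is nondecreasing on $\{k:\bar\pi_k>0\}$.

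The hazard condition holds for every log-concave law of $N$, including the binomial, deterministic and uniform laws. Define

$$
\psi_k=kh_k,\qquad \Gamma=\mathbb E\,\psi_N .
$$

We consider label prediction models $f(x,x^{\mathrm o})=\phi(Wx,x^{\mathrm o})$, where $W$ is a matrix with columns $w_1,\dots,w_d$ and $\phi$ is 1-Lipschitz in its first argument for the Euclidean norm. Linear models and feedforward networks with Lipschitz activations have this form after rescaling $W$. The importance of feature $j$ is $\|w_j\|$, and the *weighted MSE* is

$$
\mathcal E_W(g)=\sum_{j}\|w_j\|^2\,\varepsilon_j(g).
$$

If $l$ is $L_l$-Lipschitz in the prediction, two applications of Cauchy–Schwarz give

$$
|R_{l,g}(f)-R_l(f)|\le L_l\,\mathbb E\|W(X-g)\|\le L_l\sqrt{\mathbb EN\cdot\mathcal E_W(g)} . \tag{3.1}
$$

The factor $\sqrt{\mathbb EN}$ is attained when $W$ is a row of ones and $g$ makes the same constant error on every missing entry. A better bound for a general imputer therefore requires a correction.

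### 3.2. Hold-Out Correction

**Definition 3.2.** Given an imputer $g$ and a level $k'\in\{N,\dots,d\}$, put $\ell=k'-N$. Choose a uniform $\ell$-subset $H\subseteq S$, hide it, and let $\tilde X$ be the output of $g$ on the record with missing set $A\cup H$. Define

$$
g^{(k')}_j=\begin{cases}\tilde X_j+\dfrac{k'}{\ell}\,(X_j-\tilde X_j), & j\in H,\\[4pt] \tilde X_j, & j\notin H.\end{cases}
$$

To choose the level, draw $U$ uniformly from $(\bar\pi_{N+1},\bar\pi_N]$ and set $N'=\max\{k:\bar\pi_k\ge U/2\}$. The *corrected imputer* is $g^+=g^{(N')}$.

The correction calls $g$ once and needs only the law of $N$. It does not depend on $W$. The choice of $N'$ halves the tail probability of the missing count, so that $g$ is evaluated on patterns that remain typical.

The map $g^+$ is randomized and alters the entries in $H$. For a fixed $W$, the observed entries can be restored at no cost: choose $x$ to minimize $\|W(x-g^+)\|$ subject to $x_S=X_S$. Then $Wx$ is the projection of $Wg^+$ onto an affine set containing $WX$, so the error $\|W(X-x)\|$ is no larger.

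## 4. Theoretical analysis

### 4.1. Two Analytical Tools

The first tool bounds the prediction error at one level of missingness by the imputation error at a higher level. Let $m_k$ denote the value of $\mathcal E_W(g)$ when the missing set is a uniform $k$-subset.

**Lemma 4.1.** *Let $0\le k\le k'\le d$, and let $A$ be a uniform $k$-subset. Then*

$$
\mathbb E\|W(X-g^\star)\|^2\le\mathbb E\|W(X-g^{(k')})\|^2\le\frac{k'}{\max\{1,k'-k\}}\,m_{k'} .
$$

The second tool produces correlated errors that the observed entries cannot expose. Write $\circ$ for the entrywise product of matrices, and put $b_k=\mathbb E[N-k+1\mid N\ge k]$.

**Lemma 4.2.** *Suppose Assumption 3.1 holds, $k\ge1$ and $\bar\pi_k>0$. There are jointly Gaussian vectors $B_1,\dots,B_d$, a coordinate $D_j$ of each $B_j$, and orthogonal projections $P_A$ on $\mathbb R^d$ of rank $(|A|-k+1)_+$, such that*

$$
\operatorname{Cov}(D\mid B_S)=P_A\circ P_A\ \ \text{for every }A,\qquad \mathbb E\sum_j(P_A)_{jj}^2\le\frac{3\bar\pi_kb_k^2}{k}.
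$$

The proofs are in Appendices A.1 and A.2. In Lemma 4.2, $D$ is the diagonal of a low-rank Gaussian matrix, and $B_j$ consists of its $j$th row and column. If $P_A$ has rank $T$, the total conditional variance of the diagonal entries is about $T^2/N$. The conditional variance of their sum is exactly $T$, because all the conditional covariances are nonnegative and none cancel.

### 4.2. Analysis of the Upper Bound

**Theorem 4.3.** *Under Assumption 3.1, for every distribution, every imputer $g$ and every matrix $W$,*

$$
\max\big\{\mathbb E\|W(X-g^+)\|,\ \mathbb E\|W(X-g^\star)\|\big\}\le4\sqrt{\Gamma\,\mathcal E_W(g)} .
$$

The proof is in Appendix A.3. By the first inequality in (3.1), the risk of $f$ changes by at most $4L_l\sqrt{\Gamma\mathcal E_W(g)}$ under either $g^+$ or $g^\star$. When the per-feature errors are equal, this improves on (2.1), with $\mathrm{Lip}(f)$ bounded by $\|W\|_{\mathrm{op}}$, whenever the stable rank of $W$ is below $d/(16\Gamma)$.

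Since $g^+$ does not depend on $W$, sequential learning adapts to unknown importances.

**Corollary 4.4.** *Suppose Assumption 3.1 holds. Let $\mathcal F$ be a class of models as in Section 3.1, and let $W_f$ be the matrix of $f$. Let $l$ be bounded and $L_l$-Lipschitz, and fix $g$ independently of the sample. If $\hat f$ minimizes the empirical risk over $\mathcal F$ on $n$ independent corrected records, then*

$$
\mathbb E\,R_{l,g^+}(\hat f)\le\inf_{f\in\mathcal F}\Big\{R_l(f)+4L_l\sqrt{\Gamma\,\mathcal E_{W_f}(g)}\Big\}+2L_l\,\mathfrak R_n^{g^+}(\mathcal F),
$$

*where $\mathfrak R_n^{g^+}$ is the Rademacher complexity on corrected records.*

A similar correction handles unequal missing rates.

**Proposition 4.5.** *Let feature $j$ be missing independently with probability $q_j=1-p_j\in(0,1)$, where $q_j\le dp_j$. Every imputer $g$ has a correction $g^+$, independent of $W$, such that*

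$$
\mathbb E\|W(X-g^+)\|\le\Big(e\sum_j\sqrt{dq_j/p_j}\;\|w_j\|^2\varepsilon_j(g)\Big)^{1/2}.
$$

Both statements are proved in Appendix A.4.

### 4.3. Analysis of the Lower Bound

**Theorem 4.6.** *Suppose Assumption 3.1 holds, and let $a\in\mathbb R^d$ have nonzero entries. There is a distribution without ordinary features, in which each $X_j$ takes finitely many decimal values, $Y=a^\top X$ and $\mathcal E_{a^\top}(g^\star)>0$, such that every randomized predictor $\hat Y(\bar X)$ satisfies*

$$
\mathbb E|Y-\hat Y|\ge\frac1{70}\sqrt{\Gamma\,\mathcal E_{a^\top}(g^\star)} .
$$

The proof is in Appendix A.5. The predictor may know the distribution, so the bound applies to sequential, iterative and joint learning with any sample size. The complete-data risk is zero. The statement also holds for a bounded loss, since the absolute loss can be truncated at the length of the range of $Y$.

The proof first builds jointly Gaussian *blocks* of features, each of which is observed or missing as a whole. Theorem 4.3 holds for blocks with the same proof, using $\mathcal E_W(g)=\sum_j\mathbb E\|W_j(X_j-g_j)\|^2$, where $W_j$ acts on block $j$. Thus $\sqrt\Gamma$ is also the optimal order for Gaussian data with blockwise missingness, where the best imputer is linear for each pattern.

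### 4.4. Analysis of the Squared Loss

Theorem 4.6 concerns a ratio and leaves open how large the error can be relative to the variance of the features. The next theorem settles this for independent missingness with probability $1/2$.

**Theorem 4.7.** *Let each feature be missing independently with probability $1/2$, and let $\varepsilon>0$. Consider all distributions and matrices with $\operatorname{Var}X_j\le1$, $\|W\|_{\mathrm F}\le1$ and $\mathcal E_W(g^\star)\le\varepsilon$. Up to universal constants, the supremum of $\mathbb E\|W(X-g^\star)\|^2$ is*

$$
\Phi_d(\varepsilon)=\min\left\{1,\ \ \varepsilon\sqrt{d\log\Big(e+\frac1{\varepsilon\sqrt d}\Big)},\ \ \varepsilon d\right\}.
$$

*The lower bound holds with $W=d^{-1/2}(1,\dots,1)$, no ordinary features, and finitely many decimal values.*

The proof is in Appendix A.6. For $Y=WX$, this quantity is the Bayes squared risk. In the worst case it tends to zero if and only if $\varepsilon\sqrt d\to0$, whereas (2.1) requires $\varepsilon d\to0$. At $\varepsilon=d^{-1/2}$, the best predictor can have the same order of risk as rescaled mean imputation, although the average imputation error vanishes as $d$ grows.

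## 5. Examples

**Proposition 5.1.** *The following masks satisfy Assumption 3.1.*

1. *If exactly $k\ge1$ uniformly chosen entries are missing, then $\Gamma=k$.*
2. *If entries are missing independently with probability $q=1-p$ and $dpq\ge1$, then $\frac14\sqrt{dq/p}\le\Gamma\le2\sqrt{dq/p}$.*
3. *If each record draws its missing probability uniformly from $[0,1]$, then $\Gamma=\sum_{t=2}^{d+1}1/t$.*

The proof is in Appendix A.7. The first case shows that MCAR alone permits no improvement in the order of (3.1). With $k=d$, it covers the main-body setting of Sugiyama and Uchida (2025), in which $g$ reads only the ordinary features. The other two cases show that the improvement comes from fluctuation in the number of missing entries.

## 6. Conclusion

We determined the optimal importance-weighted bound for Lipschitz losses and models that are Lipschitz after a linear layer, under exchangeable MCAR masks with a nondecreasing hazard rate. The factor is $\sqrt{\mathbb E[Nh_N]}$ up to constants. A hold-out correction attains it for any imputer, and no predictor improves on it in the worst case. For independent missingness at a fixed rate, the dimension factor $d^{1/2}$ falls to $d^{1/4}$ and no further.

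## A. Proofs for Main Body

Throughout, $\lesssim$ and $\gtrsim$ hide universal constants.

### A.1. Proof of Lemma 4.1

For fixed $A$ and $H$, the vector $g^{(k')}$ is a function of $\bar X$, while $Wg^\star$ is the conditional mean of $WX$. This gives the first inequality.

Put $\ell=k'-k$ and $A'=A\cup H$. The set $A'$ is a uniform $k'$-subset independent of the data. Given $A'$, the set $H$ is a uniform $\ell$-subset of $A'$. Condition on $A'$ and the data, and put $y_j=w_j(X_j-\tilde X_j)$ for $j\in A'$.

If $\ell=0$, Cauchy–Schwarz bounds the squared error by $k'\sum_j\|y_j\|^2$. If $\ell=k'$, the error is zero. Otherwise,

$$
W(X-g^{(k')})=\sum_{j\in A'}\zeta_jy_j,\qquad \zeta_j=1-\frac{k'}{\ell}\mathbb 1[j\in H].
$$

We have $\mathbb E\zeta_j^2=v:=k'/\ell-1$. Since $\sum_j\zeta_j=0$, symmetry gives $\mathbb E\zeta_i\zeta_j=-v/(k'-1)$ for $i\ne j$. Hence

$$
\mathbb E_H\Big\|\sum_j\zeta_jy_j\Big\|^2=\frac{v}{k'-1}\Big(k'\sum_j\|y_j\|^2-\Big\|\sum_jy_j\Big\|^2\Big)\le\frac{k'}{\ell}\sum_j\|y_j\|^2 .
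$$

Finally, $\mathbb E\sum_j\|y_j\|^2=m_{k'}$. ∎

### A.2. Proof of Lemma 4.2

*Moments of the missing count.* Set $h_i=1$ when $\bar\pi_i=0$. Let $T$ have the law of $N-k+1$ given $N\ge k$. Then $\mathbb P(T\ge s)=\prod_{i=k}^{k+s-2}(1-h_i)$ for $s\ge1$. Summing over $s$ and using monotonicity of $h$ shows that

$$
b_k\text{ is nonincreasing in }k,\qquad b_k\le1/h_k. \tag{A.1}
$$

Moreover,

$$
\tfrac12\mathbb E[T(T+1)]=\sum_{s\ge1}\sum_{s'\ge s}\mathbb P(T\ge s')=\sum_{s\ge1}\mathbb P(T\ge s)\,b_{k+s-1}\le b_k^2 .
$$

As $T\ge1$, it follows that

$$
\mathbb ET^2\le2b_k^2,\qquad \mathbb E[T(T+2)]\le3b_k^2 . \tag{A.2}
$$

*Choice of a subspace.* Put $r=d-k+1$. For an $r$-dimensional subspace $C\subseteq\mathbb R^d$, let $P_A$ be the orthogonal projection onto $C\cap\mathbb R^A$, where $\mathbb R^A$ consists of the vectors supported on $A$.

Draw $C$ from the rotation-invariant distribution. Almost surely, $P_A$ has rank $t=(|A|-k+1)_+$ for every $A$. For fixed $A$, the law of $C\cap\mathbb R^A$ is invariant under orthogonal maps of $\mathbb R^A$, so it is a uniform $t$-dimensional subspace of $\mathbb R^A$. For $j\in A$, the entry $(P_A)_{jj}$ therefore has the law $\mathrm{Beta}(t/2,(|A|-t)/2)$, interpreted as a constant when $t\in\{0,|A|\}$. Its second moment is $t(t+2)/(|A|(|A|+2))$. Thus

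$$
\mathbb E_C\sum_j(P_A)_{jj}^2=\frac{t(t+2)}{|A|+2}\le\frac{t(t+2)}{k}.
$$

Averaging over $A$ and using (A.2) gives the bound $3\bar\pi_kb_k^2/k$. We fix a subspace $C$ that has the stated ranks and meets this bound.

*The Gaussian vectors.* Let $V\in\mathbb R^{r\times d}$ have orthonormal rows spanning $C$, and call its columns $v_1,\dots,v_d$. Let $\Theta\in\mathbb R^{r\times r}$ have independent standard Gaussian entries, and put $M=V^\top\Theta V$. Let $B_j$ consist of the $j$th row and column of $M$, and let $D_j=M_{jj}$.

Since $VV^\top=I$, observing $B_j$ is equivalent to observing $\Theta v_j$ and $\Theta^\top v_j$. Let $Q$ be the orthogonal projection onto $\{v_j:j\in S\}^\perp$. Observing $B_S$ is then equivalent to observing $\Theta-Q\Theta Q$. This matrix is independent of $Q\Theta Q$, because $\Theta\mapsto Q\Theta Q$ is an orthogonal projection for the Frobenius inner product. Consequently,

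$$
D_j-\mathbb E[D_j\mid B_S]=(Qv_j)^\top\Theta(Qv_j),\qquad \operatorname{Cov}(D_i,D_j\mid B_S)=(v_i^\top Qv_j)^2 .
$$

The matrix $V^\top QV$ is the orthogonal projection onto $\{c\in C:c_S=0\}$, which is $P_A$. ∎

For later use, write $\mathbf 1$ for the all-ones vector. Since $P_A^2=P_A$,

$$
(P_A\circ P_A)\mathbf 1=\big((P_A)_{jj}\big)_{j\in[d]},\qquad \mathbf 1^\top(P_A\circ P_A)\mathbf 1=(|A|-k+1)_+ . \tag{A.3}
$$

### A.3. Proof of Theorem 4.3

Unconditionally, $U$ is uniform on $(0,1]$. It determines $N$ and $N'\ge N$, and given $U$ the set $A$ is a uniform $N$-subset. The event $N'=k$ means $U/2\in(\bar\pi_{k+1},\bar\pi_k]$, so

$$
\mathbb P(N'=k)\le2\pi_k . \tag{A.4}
$$

Put $\ell=N'-N$. Since $\bar\pi_{N'+1}<U/2\le\bar\pi_N/2$,

$$
\frac12<\sum_{k=N}^{N'}\frac{\pi_k}{\bar\pi_N}\le\sum_{k=N}^{N'}h_k\le(\ell+1)h_{N'} .
$$

Hence $1/\max\{1,\ell\}\le2/(\ell+1)\le4h_{N'}$. For $\hat g\in\{g^+,g^\star\}$, Lemma 4.1 gives

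$$
\mathbb E\big[\|W(X-\hat g)\|^2\mid U\big]\le4\psi_{N'}m_{N'} . \tag{A.5}
$$

Jensen's inequality, (A.4) and Cauchy–Schwarz now yield

$$
\mathbb E\|W(X-\hat g)\|\le4\sum_k\pi_k\sqrt{\psi_km_k}\le4\Big(\sum_k\pi_k\psi_k\Big)^{1/2}\Big(\sum_k\pi_km_k\Big)^{1/2}=4\sqrt{\Gamma\,\mathcal E_W(g)} . \qquad ∎
$$

### A.4. Proofs of Corollary 4.4 and Proposition 4.5

*Corollary 4.4.* The corrected records are independent and identically distributed. Let $\widehat R$ be their empirical risk. Then

$$
\mathbb ER_{l,g^+}(\hat f)\le\inf_fR_{l,g^+}(f)+\mathbb E\sup_f\big(R_{l,g^+}(f)-\widehat R(f)\big).
$$

Symmetrization and contraction bound the last term by $2L_l\mathfrak R_n^{g^+}(\mathcal F)$. Apply Theorem 4.3 to the first term. ∎

*Proposition 4.5.* Put $\delta_j=\sqrt{p_jq_j/d}\le p_j$. Form $H$ by hiding each observed entry $j$ independently with probability $\delta_j/p_j$. Then $A'=A\cup H$ contains each $j$ independently with probability $q_j+\delta_j$. Given $A'$, each $j\in A'$ lies in $H$ independently with probability $\theta_j=\delta_j/(q_j+\delta_j)$.

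Use Definition 3.2 with the weight $1/\theta_j$ in place of $k'/\ell$. Given $A'$ and the data, the coordinate errors are independent and centered. Since $1/\theta_j-1=q_j/\delta_j$,

$$
\mathbb E\big[\|W(X-g^+)\|^2\mid A'\big]=J(A'),\qquad J(E):=\sum_j\frac{q_j}{\delta_j}\|w_j\|^2\,\mathbb E\big[(X_j-g_j)^2\mid A=E\big].
$$

Under the law of $A$, the likelihood ratio of $A'$ to $A$ has second moment $\prod_j(1+\delta_j^2/(p_jq_j))\le e$. Cauchy–Schwarz gives $\mathbb E\sqrt{J(A')}\le\sqrt{e\,\mathbb EJ(A)}$. Finally, $q_j/\delta_j=\sqrt{dq_j/p_j}$. ∎

### A.5. Proof of Theorem 4.6

The following lemma converts blocks into scalar features.

**Lemma A.1.** *Let $B_1,\dots,B_d$ be random vectors, and let $Z_j$ be a square-integrable function of $B_j$. There are functions $X_j^{(t)}$ of $B_j$, each with finitely many decimal values, such that for all $j$ and $S$, as $t\to\infty$,*

$$
X_j^{(t)}\to Z_j,\qquad \mathbb E[X_j^{(t)}\mid X_S^{(t)}]\to\mathbb E[Z_j\mid B_S]\qquad\text{in }L^2 .
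$$

*Proof.* Take increasingly fine finite partitions $\mathcal P_{j,t}$ that generate $\sigma(B_j)$. Assign distinct decimals to the cells of $\mathcal P_{j,t}$, each within $1/t$ of the conditional mean of $Z_j$ on its cell. This defines $X_j^{(t)}$. The $\sigma$-fields $\sigma(X_S^{(t)})$ increase to $\sigma(B_S)$. Both limits follow from martingale convergence and the fact that conditional expectation is a contraction in $L^2$. ∎

*Choice of scales.* The sequence $\psi_k$ is nondecreasing on $\{k:\bar\pi_k>0\}$. Let $\psi_-$ and $\psi_+$ be its least positive value and its greatest value. For each integer $i$ with $\psi_-/2<2^i\le\psi_+$, put

$$
k_i=\min\{k:\psi_k\ge2^i\},\qquad \beta_i=b_{k_i},\qquad \lambda_i=4^i/\beta_i .
$$

Define

$$
G=\sum_i2^i\bar\pi_{k_i}=\mathbb E\sum_i2^i\,\mathbb 1[\psi_N\ge2^i].
$$

When $\psi_N>0$, the inner sum contains the largest power of two not exceeding $\psi_N$. Therefore $G\ge\Gamma/2$.

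For each $i$, take an independent copy $(B^{(i)},D^{(i)})$ of the construction in Lemma 4.2 with $k=k_i$. Let block $B_j$ collect all the $B_j^{(i)}$, and put $Z_j=\sum_i\sqrt{\lambda_i}\,D_j^{(i)}$. Conditional covariances add over the independent copies.

*The imputation error is small.* By (A.1), $\beta_i/k_i\le1/\psi_{k_i}\le2^{-i}$. Lemma 4.2 gives

$$
\sum_j\mathbb E\operatorname{Var}(Z_j\mid A,B_S)\le\sum_i\lambda_i\frac{3\bar\pi_{k_i}\beta_i^2}{k_i}\le3G . \tag{A.23}
$$

*The prediction error is large.* By (A.3), given $(A,B_S)$, the sum $\sum_jZ_j$ is Gaussian with variance

$$
s_N^2=\sum_i\lambda_i(N-k_i+1)_+ .
$$

Let $E_i$ be the event $N-k_i+1\ge\beta_i/2$. The Paley–Zygmund inequality and (A.2) give $\mathbb P(E_i)\ge\bar\pi_{k_i}/8$. On $E_i$ we have $s_N\ge2^i/\sqrt2$. A sum of distinct powers of two is at most twice its largest term, so

$$
\mathbb Es_N\ge\frac1{2\sqrt2}\sum_i2^i\,\mathbb P(E_i)\ge\frac{G}{16\sqrt2}.
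$$

Any prediction of a Gaussian variable with standard deviation $s$ has mean absolute error at least $s\sqrt{2/\pi}$. Every predictor of $\sum_jZ_j$ from $(A,B_S)$ therefore has error at least

$$
\frac{G}{16\sqrt\pi}\ge\frac{\sqrt{\Gamma\cdot3G}}{16\sqrt{6\pi}} .
$$

Together with (A.23), this proves the claim for Gaussian blocks.

*Scalar features.* Apply Lemma A.1 to $Z_j/a_j$, and put $Y=a^\top X^{(t)}$. A predictor based on $(A,X_S^{(t)})$ is also a predictor based on $(A,B_S)$. Its error is thus at least $G/(16\sqrt\pi)-o(1)$, uniformly over predictors. By (A.23), $\mathcal E_{a^\top}(g^\star)\le3G+o(1)$. Since $16\sqrt{6\pi}<70$, the theorem follows for large $t$. The weighted MSE is positive because the predictor $a^\top g^\star$ has positive error. ∎

### A.6. Proof of Theorem 4.7

*Binomial estimates.* Let $N\sim\mathrm{Bin}(d,q)$, with $p=1-q$ and $\mu=dq$. The identity $kp\pi_k-(k+1)p\pi_{k+1}=(k-\mu)\pi_k$ telescopes to

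$$
\psi_k=\frac1p\,\mathbb E[N-\mu\mid N\ge k]. \tag{A.24}
$$

Now let $q=1/2$. For $\theta>0$, Jensen's inequality and Hoeffding's lemma give $e^{\theta\psi_k/2}\le e^{\theta^2d/8}/\bar\pi_k$. Optimizing over $\theta$ yields

$$
\psi_k\le\sqrt{2d\log(1/\bar\pi_k)} . \tag{A.25}
$$

Put $k_0=\lceil d/2\rceil$, so that $\bar\pi_{k_0}\ge1/2$. We claim that

$$
\psi_k\gtrsim\sqrt{d\log(e/\bar\pi_k)}\qquad(k_0\le k\le d). \tag{A.26}
$$

First, (A.24) and Khintchine's inequality give $\psi_k\ge\psi_{k_0}\ge\mathbb E|N-\mu|\gtrsim\sqrt d$. If $h_k\ge1/2$, then $\psi_k\ge d/4$, and the claim follows from $\bar\pi_k\ge2^{-d}$. Otherwise, use $k-k_0\le\psi_k/2$, which follows from (A.24), and $h_k\le2\psi_k/d$:

$$
\log\frac1{\bar\pi_k}=\log\frac1{\bar\pi_{k_0}}-\sum_{i=k_0}^{k-1}\log(1-h_i)\le\log2+2(k-k_0)h_k\le\log2+\frac{2\psi_k^2}{d}.
$$

This proves (A.26). Also, $\psi_k=2(k-1+b_k-\mu)$, so (A.1) gives $\psi_{k+1}\le\psi_k+2\lesssim\psi_k$ for $k_0\le k<d$.

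*Upper bound.* Take $g=g^\star$, and put $u_k=\mathbb E[\|W(X-g^\star)\|^2\mid N=k]$. Lemma 4.1 with $k'=k$ gives $\mathbb Eu_N\le\varepsilon d$. With $k'=d$ and $m_d\le1$, it gives $u_k\le2d/(d-k+1)$. Therefore

$$
\mathbb Eu_N^2\le8d^2\,\mathbb E\frac1{(d-N+1)(d-N+2)}\le\frac{32d^2}{(d+1)(d+2)}\le32 .
$$

In particular, $\mathbb Eu_N\lesssim1$, which suffices when $\varepsilon^2d\ge1$.

Otherwise, let $\tau=\varepsilon^2d$. On the event $U\ge\tau$ we have $\bar\pi_{N'}\ge\tau/2$, and we apply (A.5), (A.25) and (A.4). On the complement we apply Cauchy–Schwarz. This gives

$$
\mathbb Eu_N\le8\varepsilon\sqrt{2d\log(2/\tau)}+\sqrt{32\tau}\lesssim\varepsilon\sqrt{d\log\big(e+1/(\varepsilon\sqrt d)\big)} .
$$

*An example for each level.* For each $k_0\le k\le d$, we construct blocks and functions $Z_j$ of them, with $\operatorname{Var}Z_j\le1$. Their conditional covariance $\Sigma_A$, given the observed blocks, will satisfy

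$$
\frac1d\,\mathbb E\operatorname{tr}\Sigma_A\le\frac{4\bar\pi_k}{\psi_k},\qquad \frac1d\,\mathbb E\,\mathbf 1^\top\Sigma_A\mathbf 1\ge\frac{\bar\pi_k}{7}. \tag{A.27}
$$

For $k=d$, let every $Z_j$ equal one common $\mathcal N(0,1/d)$ variable. The two left sides are $2^{-d}/d$ and $2^{-d}$, and $\psi_d=d$.

For $k<d$, take $(B,D)$ from Lemma 4.2 and an independent $Z\sim\mathcal N(0,I_d)$. Put $\lambda=d/b_k$, and let block $j$ be $(Z+\sqrt\lambda D,\ B_j)$. This block determines $Z_j$. With $K_A=\lambda P_A\circ P_A$, Gaussian conditioning gives

$$
\Sigma_A=K_A(I+K_A)^{-1}\quad\text{if }S\ne\emptyset,\qquad \Sigma_A=I\quad\text{if }S=\emptyset .
$$

Lemma 4.2 and (A.1) imply

$$
\frac1d\,\mathbb E\operatorname{tr}\Sigma_A\le\frac{3\bar\pi_kb_k}{k}+2^{-d}\le\frac{4\bar\pi_k}{\psi_k},
$$

where we used $\bar\pi_k\ge d2^{-d}$ and $\psi_k\le d$.

By (A.3) and Lemma 4.2,

$$
\mathbb E\,\mathbf 1^\top K_A\mathbf 1=d\bar\pi_k,\qquad \mathbb E\,\mathbf 1^\top K_A^2\mathbf 1\le3d^2\bar\pi_k/k .
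$$

For every $A$ we have $\Sigma_A\succeq K_A(I+K_A)^{-1}$. Cauchy–Schwarz therefore yields

$$
\frac1d\,\mathbb E\,\mathbf 1^\top\Sigma_A\mathbf 1\ge\frac{(\mathbb E\,\mathbf 1^\top K_A\mathbf 1)^2}{d\;\mathbb E\,\mathbf 1^\top(K_A+K_A^2)\mathbf 1}\ge\frac{\bar\pi_k}{1+3d/k}\ge\frac{\bar\pi_k}{7}.
$$

This proves (A.27).

*Choice of the level.* Multiply the $Z_j$ by the square root of $\frac12\min\{1,\varepsilon\psi_k/(4\bar\pi_k)\}$. The variances are then at most $1/2$, and the average MSE is at most $\varepsilon/2$. Lemma A.1 produces an admissible scalar example with squared risk $\gtrsim\min\{\bar\pi_k,\varepsilon\psi_k\}$.

Let $k$ be the largest index with $\bar\pi_k\ge\Phi_d(\varepsilon)/2$. Then $k\ge k_0$. If $k=d$, we have $\varepsilon\psi_k=\varepsilon d\ge\Phi_d(\varepsilon)$.

Otherwise, put $y=1/(\varepsilon\sqrt d)$. Since $\bar\pi_{k+1}<\Phi_d(\varepsilon)\le\min\{1,\sqrt{\log(e+y)}/y\}$, the bound (A.26) gives

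$$
\psi_k\gtrsim\psi_{k+1}\gtrsim\sqrt{d\log\big(e/\Phi_d(\varepsilon)\big)}\gtrsim\sqrt{d\log(e+y)} .
$$

In both cases, $\min\{\bar\pi_k,\varepsilon\psi_k\}\gtrsim\Phi_d(\varepsilon)$. ∎

### A.7. Proof of Proposition 5.1

In the first case, $h_i=0$ for $i<k$ and $h_k=1$, so $\Gamma=k$.

In the second case, $1/h_k=\sum_{t\ge0}\pi_{k+t}/\pi_k$ is nonincreasing by log-concavity of the binomial law. Put $s=\sqrt{dpq}\ge1$. By (A.24) and Cauchy–Schwarz,

$$
\frac{(k-\mu)_+}{p}\le\psi_k\le\frac{s}{p\sqrt{\bar\pi_k}} .
$$

Since $\bar\pi_N\ge U$, we obtain $\Gamma\le(s/p)\,\mathbb EU^{-1/2}=2s/p$. For the lower bound, $\mathbb E(N-\mu)^4\le3s^4+s^2\le4s^4$. Hölder's inequality then gives $\mathbb E|N-\mu|\ge s/2$, so $\Gamma\ge s/(4p)$. Finally, $s/p=\sqrt{dq/p}$.

In the third case, $N$ is uniform on $\{0,\dots,d\}$ and $h_k=1/(d-k+1)$. Hence

$$
\Gamma=\frac1{d+1}\sum_{k=1}^d\frac{k}{d-k+1}=\sum_{t=2}^{d+1}\frac1t . \qquad ∎
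$$

## B. Limitation

Our results concern missing entries that are independent of the data. They do not cover informative missingness, noisy or interval observations, or the arbitrary measurable label prediction models allowed by Sugiyama and Uchida (2025). The matching lower bound requires Assumption 3.1, and for unequal missing rates we prove only an upper bound.

The lower bounds are worst-case statements. Their Gaussian versions use blocks of features, and their scalar versions store each block in the low-order digits of one feature. We do not know whether scalar, jointly Gaussian features admit a smaller factor under independent missingness.
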